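# A Counting Proof That Feedback Increases the Capacity of Queues with Bounded, Nondegenerate Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahasranand and Tchamkerten stated that full feedback increases the capacity of a first-in-first-out queue with bounded service time. We give a short proof, the same in discrete and continuous time, for every bounded service time that is nondegenerate: not constant in discrete time, or having a density of finite entropy in continuous time. For constant service times and densities of entropy $-\infty$ the statement is false. The proof compares the probabilities of two departure patterns.

Their theorems also assert that certain weaker kinds of feedback fall strictly short of full feedback. We disprove this in discrete time with a two-point service time. We neither prove nor use its continuous-time counterpart.

## I. Introduction

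In the timing channel of Anantharam and Verdú [1], a transmitter chooses when packets join a first-in-first-out queue, and a receiver sees when they leave. With full feedback the transmitter sees the departures too. Write $C$ and $C_{\mathrm F}$ for the capacities without and with full feedback. They coincide for exponential service times [1] and, in discrete time, for geometric ones [2].

Aptel and Tchamkerten [3] gave a sufficient condition for $C<C_{\mathrm F}$ by way of an intermediate weak feedback capacity $C_{\mathrm{WF}}$. Sahasranand and Tchamkerten [4] then stated that $C<C_{\mathrm F}$ whenever the service time $S$ is bounded. In discrete time they introduce a generalized feedback capacity $C_{\mathrm F}^\tau$, bound it by a single-letter optimization, and study a recurrence arising from the optimality conditions. In continuous time they use Gateaux derivatives and compact operators.

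In this paper we prove $C<C_{\mathrm F}$ directly for bounded, nondegenerate $S$. A code whose rate is near $C_{\mathrm F}$ must produce nearly i.i.d. interdeparture times. Consider $n$ such times, of which one is long and the others are nearly minimal. An i.i.d. law gives equal weight to all $n$ positions of the long one. But a bounded service time cannot cause a long gap, so the arrival times leave only one possible position. The resulting factor $n$ gives a contradiction.

The formal statements in [4] contain intermediate inequalities as well, so we say exactly what is obtained here.

- The conclusion $C<C_{\mathrm F}$ of [4, Theorems 1 and 2] is proved in every case in which it is true. We need no continuity of the density and no assumption on the shape of its bounded support.
- The discrete-time inequalities $C_{\mathrm F}^\tau<C_{\mathrm F}$ with $\tau=\operatorname{ess\,sup}S-1$, and $C_{\mathrm{WF}}<C_{\mathrm F}$ [4, Theorem 1 and Corollary 4], are false in general, even for nondegenerate $S$.
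- The continuous-time inequality $C_{\mathrm{WF}}<C_{\mathrm F}$ of [4, Theorem 2] is not established here.

### Related work

Comparing achievable output laws with the optimal feedback output law is also the strategy of [3], [4]. Those papers compare the laws of a single interdeparture time, whereas we compare joint laws. That good codes must approximate the optimal output law is a standard principle; see Shamai and Verdú [5]. Queues with renewal departures were characterized, for Poisson arrivals, in [6]. We know of no earlier use of the counting argument in Lemma 2, and of no argument for general bounded service times other than that of [4].

Our counterexample reproduces the optimal feedback output law with a less informed transmitter. This method is used in [1] and by Permuter, Asnani and Weissman [7]. Zhang, Chen and Wang [8] apply it to nearly memoryless finite-state channels, keeping the input probabilities positive by an inductive ratio bound. The induction in Lemma 3 is of the same kind.

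Section II fixes the model, Section III states the results, and Section IV proves them. Section V lists what remains open.

*Notation.* Logarithms are natural, $(x)_+=\max\{x,0\}$, and $x^n=(x_1,\dots,x_n)$. The law of $Y$ is $P_Y$, and $Q^n$ is the $n$-fold product of a law $Q$. We write $H$ for entropy or differential entropy, and $\mathrm{KL}$ for relative entropy. The total variation distance between $P$ and $P'$ is $\sup_A|P(A)-P'(A)|$.

## II. System Model and Preliminaries

The model is that of [1], [3], [4]. Times lie in $\mathbb T=\{0,1,2,\dots\}$ or in $\mathbb T=[0,\infty)$. The service times $S_1,S_2,\dots$ are independent copies of $S$, with finite mean $1/\mu$. Packets arrive at times $0\le a_1\le a_2\le\cdots$. Packet $i$ enters service at $b_i=\max\{a_i,d_{i-1}\}$ and departs at $d_i=b_i+S_i$, where $d_0=0$. The interdeparture times are therefore

$$
D_i=d_i-d_{i-1}=W_i+S_i,\qquad W_i=(a_i-d_{i-1})_+ .
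$$

*Definition 1 (Codes and capacity).* An $(N,M,T,\varepsilon)$-code maps a message $U$, uniform on $M$ values and independent of the service times, to $N$ arrival times. It must satisfy $\mathbb E[d_N]\le T$, and $U$ must be decodable from $d^N$ with error probability at most $\varepsilon$. The capacity $C$ is the supremum of $\liminf(\ln M)/T$ over sequences of codes with $T\to\infty$ and $\varepsilon\to0$. Requiring $T=N/\lambda$ defines the capacity $C(\lambda)$ at output rate $\lambda$.

With feedback, $a_i$ may also depend on the following data for $j<i$:

- $b_j$, under weak feedback;
- $(b_j,\min\{d_j,b_j+\tau\})$, under generalized feedback with parameter $\tau\ge0$;
- $d_j$, under full feedback.

Given the message, each of these histories can be computed from the next. Hence the corresponding capacities satisfy

$$
C\le C_{\mathrm{WF}}\le C_{\mathrm F}^\tau\le C_{\mathrm F}. \tag{1}
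$$

*Definition 2 (Nondegeneracy).* In discrete time, $S$ is nondegenerate if it is not almost surely constant. In continuous time, it is nondegenerate if it has a density and $H(S)>-\infty$.

Every bounded density is nondegenerate. In the rest of this section $S$ is nondegenerate. An *input* is a $\mathbb T$-valued random variable $W$ of finite mean, independent of $S$. For $x\ge1/\mu$ let

$$
\Phi(x)=\sup\{H(W+S)-H(S):\ W\text{ an input},\ \mathbb E[W+S]\le x\}.
$$

We use two published results. The first is the formula for the feedback capacity.

*Proposition 1 ([1]; for discrete time see [2], [3]).* For $0<\lambda<\mu$ we have $C_{\mathrm F}(\lambda)=\lambda\Phi(1/\lambda)$, and

$$
C_{\mathrm F}=\sup_{0<\lambda<\mu}C_{\mathrm F}(\lambda)=\sup_W\frac{H(W+S)-H(S)}{\mathbb E[W+S]}. \tag{2}
$$

The second is the Pythagorean inequality for relative entropy, in the form that does not require a minimizer to exist.

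*Proposition 2 (Topsøe [9]; see also [10]).* Let $\mathcal P$ be a convex set of probability laws, and let $G$ be a law with $\Delta=\inf_{P\in\mathcal P}\mathrm{KL}(P\|G)<\infty$. There is a probability law $Q$ such that

$$
\mathrm{KL}(P\|G)\ge\Delta+\mathrm{KL}(P\|Q)\qquad\text{for all }P\in\mathcal P.
$$

For $\gamma>0$, let $G_\gamma$ be the law on $\mathbb T$ with mass function or density $e^{-\gamma x}/Z_\gamma$. Every input satisfies

$$
0\le\mathrm{KL}(P_{W+S}\|G_\gamma)=\gamma\,\mathbb E[W+S]+\ln Z_\gamma-H(W+S)<\infty. \tag{3}
$$

Since $\mathbb E[W+S]\ge1/\mu>0$, (2) and (3) give $C_{\mathrm F}<\infty$. Since $H(W+S)\ge H(W)$ can be made arbitrarily large, $\Phi$ is unbounded and $C_{\mathrm F}>0$.

## III. Results

**Theorem 1.** *In discrete or continuous time, let $S$ be bounded and nondegenerate. Then $C<C_{\mathrm F}$. Moreover, $C(\lambda)<C_{\mathrm F}(\lambda)$ for every $0<\lambda<\mu$.*

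Neither exclusion can be removed. If $S$ is constant, the transmitter can compute the departures, so $C=C_{\mathrm F}$. Suppose instead that $S$ has a density on $[0,k]$ with $H(S)=-\infty$. Packets sent at times $(i-1)(k+1)+V_i$, with $V_i\in[0,1]$, never wait. They realize the memoryless channel $V\to V+S$, whose mutual information is infinite for uniform $V$. Thus $C=C_{\mathrm F}=\infty$.

The next result shows that, in discrete time, Theorem 1 cannot be obtained by separating weak or generalized feedback from full feedback.

**Theorem 2.** *In discrete time, let $\mathbb P[S=2]=q$ and $\mathbb P[S=1]=1-q$, where $0<q\le1/13$. Then, for every $\tau\ge0$,*

$$
C<C_{\mathrm{WF}}=C_{\mathrm F}^\tau=C_{\mathrm F}=\ln\bigl(1+e^{-H(S)}\bigr).
$$

*Remark 1.* The conflict with [4, Theorem 1] can be traced to the recurrence in [4, Section IV-D]. In the notation used there, its solution is

$$
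x_n=1+\gamma+n\delta+(x_0-1-\gamma)\Bigl(\frac{q}{q-1}\Bigr)^n .
$$

That proof takes the last coefficient to be $x_0$ and derives its contradiction from this term. As $x_0=1+\gamma$, the term actually vanishes.

The continuous-time argument in [4, Section IV-E] requires $\int_0^\infty\!\int_0^\infty f_S(a-t)^2\,dt\,da<\infty$, where $f_S$ is the density of $S$. This integral always diverges, because integrating over $a$ gives $\int f_S^2>0$ for each $t$.

Finally, a small change in the proof of Theorem 1 covers some unbounded service times, such as Poisson and half-normal ones. The lack of unbounded examples is noted in [4, Section V].

**Theorem 3.** *The conclusions of Theorem 1 hold for every nondegenerate $S$ such that $x^{-1}\ln\mathbb P[S>x]\to-\infty$ as $x\to\infty$.*

## IV. Proofs

Section IV-A contains the whole proof of Theorem 1. The later subsections are not needed for it.

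### A. Proof of Theorem 1

The first lemma provides the law $Q$ that a good code has to imitate.

*Lemma 1.* There is a probability law $Q$ such that every input satisfies

$$
H(W+S)-H(S)\le C_{\mathrm F}\,\mathbb E[W+S]-\mathrm{KL}(P_{W+S}\|Q). \tag{4}
$$

In particular, $P_{w+S}\ll Q$ for every $w\in\mathbb T$.

*Proof.* Apply Proposition 2 to the convex set of laws $P_{W+S}$, with $G=G_\gamma$ and $\gamma=C_{\mathrm F}$. By (2) and (3), $\Delta\ge\ln Z_\gamma-H(S)$. Substituting this and (3) into Proposition 2 gives (4). Taking $W\equiv w$ shows that $\mathrm{KL}(P_{w+S}\|Q)<\infty$. $\square$

The second lemma says that this imitation is impossible without feedback. Let $\mathcal O_n$ be the set of laws of $D^n$ produced by random arrival times $a^n$ that are independent of the service times.

*Lemma 2.* For some $n$, the law $Q^n$ is at positive total variation distance from $\mathcal O_n$.

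*Proof.* Suppose not. Then, for every $n$, any non-strict linear inequality between probabilities of events that holds throughout $\mathcal O_n$ also holds for $Q^n$.

We may assume that $\alpha=\operatorname{ess\,inf}S$ is zero. Indeed, replace $S_i$ by $S_i-\alpha$, $d_i$ by $d_i-i\alpha$, and $a_i$ by $\max_{j\le i}\{a_j-(j-1)\alpha\}$. This preserves the queue recursion and lowers each $D_i$ by $\alpha$. We shift $Q$ accordingly.

Let $k=\operatorname{ess\,sup}S$, so that $0<k<\infty$. Since $P_{w+S}\ll Q$ for all $w$, we can fix $t$ such that $L=(k+1,t-1]$ has $Q(L)>0$. Then fix $m$ such that

$$
c=\mathbb P[S_1+\dots+S_m\ge t]>0.
$$

For $\delta>0$ put $p_\delta=\mathbb P[S\le\delta]$ and $\rho_\delta=Q\{x:x\le\delta\}$. Both are positive. For $n>m$ consider the events

$$
\begin{aligned}
F&=\{D_i\le\delta\text{ for all }m<i\le n\},\\
E_j&=\{D_j\in L,\text{ and }D_i\le\delta\text{ for all }i\le n,\ i\ne j\},
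\end{aligned}
$$

and let $E=E_1\cup\dots\cup E_n$. We bound the probabilities of $F$ and $E$ under an arbitrary law in $\mathcal O_n$.

*Step 1: a backlog produces $F$.* If $a_n\le t\le S_1+\dots+S_m$, then all $n$ packets have arrived by time $d_m$, so $D_i=S_i$ for $m<i\le n$. By independence,

$$
\mathbb P[F]\ge c\,p_\delta^{\,n-m}\,\mathbb P[a_n\le t]. \tag{5}
$$

For $n=m+1$, since $a_n\le d_n$, this gives

$$
\mathbb P[D_{m+1}\le\delta]\ge c\,p_\delta\,\mathbb P[D_1+\dots+D_{m+1}\le t].
$$

Passing to $Q^{m+1}$ yields $\rho_\delta\ge c\,p_\delta\,(\rho_{t/(m+1)})^{m+1}$. Hence there is a finite constant $A$ such that

$$
p_\delta/\rho_\delta\le A\qquad\text{for all }\delta>0. \tag{6}
$$

*Step 2: the arrivals locate the long gap.* Take $\delta=1/n$. On $E_j$ we have $a_n\le d_n\le t$, and also

$$
a_i\le d_{j-1}<1\quad(i<j),\qquad a_j\ge W_j=D_j-S_j>1.
$$

So $j$ is the index $J$ of the first packet that arrives after time $1$, and $J$ depends on the arrivals alone. Thus $E$ implies that $a_n\le t$, that $J$ exists, and that $S_i\le\delta$ for the $n-1$ indices $i\ne J$. Conditioning on the arrivals gives

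$$
\mathbb P[E]\le p_\delta^{\,n-1}\,\mathbb P[a_n\le t]. \tag{7}
$$

*Step 3: counting.* By (5) and (7), the inequality $c\,\mathbb P[E]\le p_\delta^{\,m-1}\,\mathbb P[F]$ holds throughout $\mathcal O_n$, and therefore for $Q^n$. The events $E_j$ are disjoint, so

$$
Q^n(E)=n\,Q(L)\,\rho_\delta^{\,n-1},\qquad Q^n(F)=\rho_\delta^{\,n-m}.
$$

Consequently

$$
n\,c\,Q(L)\le(p_\delta/\rho_\delta)^{m-1}\le A^{m-1}
$$

for every $n>m$, which is impossible. $\square$

We now deduce the theorem. Fix $n$ as in Lemma 2, let $\eta\in(0,1]$ be the distance, and put $\kappa=2\eta^2/n$. Consider an $(N,M,T,\varepsilon)$-code without feedback. The variable $W_i$ is a function of $(U,D^{i-1})$, and $S_i$ is independent of this pair. Hence

$$
I(U;D^N)=\sum_{i=1}^N\bigl[H(D_i\mid D^{i-1})-H(S)\bigr]. \tag{8}
$$

Apply (4) to the $i$th term, conditionally on $D^{i-1}$. By the chain rule,

$$
I(U;D^N)\le C_{\mathrm F}T-\mathrm{KL}(P_{D^N}\|Q^N).
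$$

Given $D^\ell$, the next $n$ interdeparture times are those of an empty queue with arrivals $(a_{\ell+i}-d_\ell)_+$, $1\le i\le n$. These arrivals are independent of $S_{\ell+1},\dots,S_{\ell+n}$, so the conditional law lies in $\mathcal O_n$. The chain rule over blocks of length $n$ and Pinsker's inequality give $\mathrm{KL}(P_{D^N}\|Q^N)\ge2\eta^2\lfloor N/n\rfloor$. Therefore

$$
I(U;D^N)\le C_{\mathrm F}T-\kappa N+2. \tag{9}
$$

To handle codes with few packets, apply (3) with $\gamma=C_{\mathrm F}/2$ to (8). For a constant $K>0$ depending only on $S$, this gives

$$
I(U;D^N)\le\tfrac12C_{\mathrm F}T+KN. \tag{10}
$$

Adding $K$ times (9) to $\kappa$ times (10) eliminates $N$. Fano's inequality, $(1-\varepsilon)\ln M\le I(U;D^N)+\ln2$, then yields

$$
C\le\frac{K+\kappa/2}{K+\kappa}\,C_{\mathrm F}<C_{\mathrm F}.
$$

For a fixed output rate $\lambda\in(0,\mu)$, let $\gamma x+\beta$ be a supporting line of the concave function $\Phi$ at $1/\lambda$. Its slope is positive because $\Phi$ is unbounded. With this $\gamma$, the proof of Lemma 1 gives (4) with $\gamma\,\mathbb E[W+S]+\beta$ in place of $C_{\mathrm F}\,\mathbb E[W+S]$. Lemma 2 used only $P_{w+S}\ll Q$, so it applies to the new $Q$. For $T=N/\lambda$, inequality (9) becomes $I(U;D^N)\le N\Phi(1/\lambda)-\kappa N+2$, with a new $\kappa>0$. Thus $C(\lambda)\le C_{\mathrm F}(\lambda)-\lambda\kappa$. $\square$

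### B. Proof of Theorem 2

Put $R=\ln(1+e^{-H(S)})$ and $r=e^{-R}\in(\frac12,1)$. Let $\pi(y)=(1-r)r^y$ for $y=0,1,\dots$. Since $r/(1-r)=e^{H(S)}$,

$$
-\ln\pi(d-1)=H(S)+Rd\qquad(d\ge1). \tag{11}
$$

By Gibbs' inequality, $H(W+S)\le H(S)+R\,\mathbb E[W+S]$ for every input, so $C_{\mathrm F}\le R$. In view of (1) and Theorem 1, it remains to prove $C_{\mathrm{WF}}\ge R$.

Write $\xi_i=S_i-1\in\{0,1\}$ and $\xi_0=0$. Under weak feedback, send a codeword $X^n$ of nonnegative integers by setting $a_1=X_1$ and $a_i=b_{i-1}+1+X_i$ for $i\ge2$. Then

$$
D_i-1=(X_i-\xi_{i-1})_++\xi_i. \tag{12}
$$

*Lemma 3.* For every $n\ge0$ there is a random vector $X^{n+1}$ of nonnegative integers, independent of the service times, such that

$$
D_1-1,\ \dots,\ D_n-1,\ (X_{n+1}-\xi_n)_+
$$

are i.i.d. with law $\pi$.

*Proof.* We show by induction that the mass function of $X^{n+1}$ can be taken to be $\pi(x)h(x,z)$, where $x$ is the first coordinate, $z$ collects the others, and

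$$
0<h(x,z)\le2h(x',z)\qquad\text{for all }x,x',z. \tag{13}
$$

For $n=0$ take $h=1$.

Given $h$ for $n$, we add a packet at the front. We seek a mass function $\pi(x)\pi(y)g(x,y,z)$ for $(X_1,X_2,Z)$ under which

$$
\bigl(X_1+\xi_1,\ (X_2-\xi_1)_+,\ Z\bigr)
$$

has mass function $\pi(x)\pi(y)h(y,z)$. This suffices: $D_1-1$ then has law $\pi$ and is independent of $((X_2-\xi_1)_+,Z)$, which acts in (12) as the codeword for the remaining packets.

Since $\pi(x-1)\pi(y+1)=\pi(x)\pi(y)$ for $x\ge1$, the requirement reads

$$
(1-q)\,g(x,y,z)=h(y,z)-q\Bigl[g(x-1,y+1,z)+\frac{\mathbf 1\{y=0\}}{r}\,g(x-1,0,z)\Bigr], \tag{14}
$$

with $g(-1,\cdot,\cdot)=0$. Define $g$ by this recursion in $x$. We claim that

$$
\tfrac12h(y,z)\le(1-q)\,g(x,y,z)\le h(y,z). \tag{15}
$$

This is clear for $x=0$. If it holds for $x-1$, then by (13) both values of $g$ on the right of (14) lie between $0$ and $2h(y,z)/(1-q)$. As $1/r<2$ and $q\le1/13$, the subtracted term lies between $0$ and

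$$
\frac{6q}{1-q}\,h(y,z)\le\tfrac12h(y,z).
$$

This proves (15).

So $\pi(x)\pi(y)g(x,y,z)$ is positive. Its total mass is one, because by (14) a Markov kernel maps it to a probability law. By (15), the function $\pi(y)g(x,y,z)$ satisfies (13) in the variable $x$, which completes the induction. $\square$

Draw $X^n$ as in Lemma 3. By (12), the pair $(X^n,D^n)$ determines $S^n$ recursively. The information density of the channel $X^n\to D^n$ is therefore

$$
\imath_n=\sum_{i=1}^n\ln P_S(S_i)-\sum_{i=1}^n\ln\pi(D_i-1).
$$

Each sum has i.i.d. terms. By (11), $\imath_n/n\to R\bar d$ in probability, where $\bar d=\mathbb E[D_1]=1/(1-r)$.

Fix $\theta\in(0,R\bar d/2)$ and draw $M=\lfloor e^{n(R\bar d-2\theta)}\rfloor$ independent codewords with the law of $X^n$. Shannon's random coding bound [11] shows that the mean error probability is at most

$$
\varepsilon_n=\mathbb P[\imath_n\le\ln M+n\theta]+e^{-n\theta},
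$$

which tends to zero. Averaged over codebooks, the mean of $d_n$ is $n\bar d$.

By Markov's inequality, the probability that a codebook has error probability above $\sqrt{\varepsilon_n}$, or mean duration above $(1+\theta)n\bar d$, is at most $\sqrt{\varepsilon_n}+1/(1+\theta)$. For large $n$ this is less than one. Hence

$$
C_{\mathrm{WF}}\ge\frac{R\bar d-2\theta}{(1+\theta)\bar d},
$$

and letting $\theta\downarrow0$ finishes the proof. $\square$

### C. Proof of Theorem 3

The tail condition gives $S$ a finite mean, so only Lemma 2 needs attention. Suppose it fails, and normalize $\operatorname{ess\,inf}S=0$ as before. Step 1 does not use boundedness. Running it once, with any $t>0$ and $m$ for which $c>0$, gives (6) with a fixed constant $A$.

Now choose $k$ with $\mathbb P[S\le k]\ge\frac12$, and $s>0$ with $\mathbb P[S\ge s]>0$. For a large integer $w$ take

$$
L=[w,w+k],\qquad t=w+k+1,\qquad m=\lceil t/s\rceil .
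$$

Then $m=O(w)$ and $c\ge\mathbb P[S\ge s]^m\ge e^{-O(w)}$. By data processing and (4), or its fixed-rate version,

$$
\tfrac12\ln\frac1{Q(L)}-\ln2\le\mathrm{KL}(P_{w+S}\|Q)=O(w),
$$

so $Q(L)\ge e^{-O(w)}$ as well.

In Step 2, the event $E_j$ now implies that either $a_j>1$, so that $j=J$, or $S_j\ge w-1$. By the union bound, (7) holds with the extra factor $1+n\,\mathbb P[S\ge w-1]$ on its right side. Step 3 gives

$$
n\,c\,Q(L)\le\bigl(1+n\,\mathbb P[S\ge w-1]\bigr)A^{m-1}.
$$

Dividing by $n$ and letting $n\to\infty$, we find

$$
\mathbb P[S\ge w-1]\ge c\,Q(L)\,A^{1-m}\ge e^{-O(w)}.
$$

This contradicts the tail condition. $\square$

## V. Concluding Remarks

For bounded, nondegenerate service times, feedback helps because arrivals chosen in advance cannot reproduce the optimal i.i.d. interdeparture law. Theorem 2 shows that in discrete time weak feedback can already remove this obstruction.

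Two questions are left open. The first is whether $C_{\mathrm{WF}}<C_{\mathrm F}$ for every bounded, nondegenerate service time in continuous time; in view of Remark 1, we regard this as unsettled. The second is which service times outside the tail condition of Theorem 3 satisfy $C<C_{\mathrm F}$. Exponential service shows that mere exponential decay of the tail is not enough.
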